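# A Sharp Sequencing-Depth Threshold for BIC in Dirichlet-Multinomial Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of communities in a microbiome cohort is often chosen by fitting mixtures to read counts and comparing BIC values. For the Dirichlet-multinomial mixture regression of Liu et al. (2025), the existing guarantees concern a local optimizer with the number of clusters given. We determine how far consistency extends to global optimization with an unknown number of clusters. We consider $n$ samples of depth $M=n^{\kappa+o(1)}$, fixed numbers $p$ of taxa and $q$ of bounded continuous covariates, bounded parameters, and fewer true clusters than taxa. Each surplus cluster raises the maximized log-likelihood by $\{G+o_p(1)\}\log n$, where $G$ is an explicit function of $(p,q,\kappa)$ alone. This gives the minimal penalty. For $p\ge7$ it also gives an explicit exponent $\kappa^\star\in(1,1+4/(p-1)]$: BIC is consistent below $\kappa^\star$ and selects the largest candidate order above it. When BIC also searches over sparsity patterns, we give conditions under which it declares most of a set of pure noise covariates heterogeneous. Choosing the order first, with $\log M$ in place of $\log n$, restores consistency.

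**Keywords:** Count data; Heterogeneity; Likelihood ratio; Minimal penalty; Mixture models.

## 1 Introduction

Microbiome studies often summarize a cohort by a few community types. Dirichlet-multinomial mixtures (Holmes et al., 2012) are a standard tool for this purpose. Liu et al. (2025) added covariates through a centered log-ratio link, obtaining the Dirichlet-multinomial mixture regression (DMMR). Following Li et al. (2022), they split each covariate effect into common and cluster-specific parts in order to find the sources of heterogeneity. Given the number of clusters, they proved that some local optimizer is root-$n$ consistent and that an adaptive version removes the null effects. In practice they choose the number of clusters by BIC. It is natural to ask whether consistency survives this step, and whether it holds for the global optimizer.

Two lines of work bear on the question. The first concerns order selection. Keribin (2000) proved that BIC is consistent for compact mixture models under strong regularity conditions. Gassiat and van Handel (2013) showed that the minimal penalty for strong consistency in compact location mixtures has order $\log\log n$. Under weaker conditions, Nguyen and Nguyen (2025) bounded the overfitted log-likelihood ratio by $O_p(\log n)$, which justifies penalties of larger order than BIC.

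The second line concerns components whose variance can vanish. A normal mixture likelihood is unbounded and has spurious maximizers that fit a few observations (Day, 1969). With the order known, consistency is recovered by constraining the variances (Hathaway, 1985), even with a lower bound as small as $\exp(-n^b)$, $b<1$ (Tanaka and Takemura, 2006).

Neither line gives the penalty needed for read counts. The DMMR likelihood is bounded, but a cluster without over-dispersion has width $M^{-1/2}$ on the simplex, where $M$ is the sequencing depth. Depth therefore acts as a variance constraint, and the constraint weakens as sequencing improves. The asthma study analyzed by Liu et al. has $n=214$ and $M=10{,}000$, so it is not well described by letting $n$ grow with $M$ fixed.

In this work, we let $M$ grow polynomially in $n$, with the dimensions fixed and the parameters bounded. We prove matching upper and lower bounds on the maximized likelihood, including the constant. They show that, with many taxa, BIC at the global maximum starts to fail roughly when reads per sample outnumber samples. We then derive consequences for heterogeneity pursuit and give a consistent alternative.

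Section 2 describes the model and the criteria, and Section 3 states the results. Section 4 evaluates them at the designs of Liu et al., and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Model Selection in the DMMR Framework

### 2.1 Overview of the Model

Let $\mathbf m\in\mathbb N^p$ be a count vector with total $M$, and let $\mathbf x\in\mathbb R^q$ be a covariate vector. Write $\tilde{\mathbf x}=(1,\mathbf x^{\rm T})^{\rm T}$. A *component* consists of an over-dispersion parameter $\theta$ and a $p\times(q+1)$ matrix $W=(\boldsymbol\beta_0,\mathbf B^{\rm T})$ whose columns sum to zero. Its mean composition is $\boldsymbol\alpha=\boldsymbol\alpha_W(\mathbf x)=\mathrm{softmax}(W\tilde{\mathbf x})$, so that $\mathrm{clr}(\boldsymbol\alpha)=W\tilde{\mathbf x}$. Its mass function is

$$
g_{W,\theta}(\mathbf m\mid\mathbf x)=\frac{M!}{\prod_j m_j!}\,
\frac{\prod_{j}\prod_{t=0}^{m_j-1}(\alpha_j+t\theta)}{\prod_{t=0}^{M-1}(1+t\theta)}.
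$$

Equivalently, $\mathbf m$ is multinomial given a latent Dirichlet vector with parameter $\boldsymbol\alpha/\theta$. The case $\theta=0$ is the multinomial distribution.

Fix $R\ge1$. The parameter space $\Omega_K$ consists of all $\Theta=(\pi_k,W_k,\theta_k)_{k\le K}$ such that $\boldsymbol\pi$ lies in the closed simplex, the entries of $W_k$ lie in $[-R,R]$, and $\theta_k\in[0,R]$. Allowing $\pi_k=0$ and $\theta_k=0$ ensures that maxima exist and does not change their values. Set

$$
f_\Theta=\sum_k\pi_kg_{W_k,\theta_k},\qquad
\ell(\Theta)=\sum_{i=1}^n\log f_\Theta(\mathbf m_i\mid\mathbf x_i),\qquad
\ell_K=\max_{\Omega_K}\ell .
$$

We write $s=q+1$ and $d=s(p-1)$, so $W$ has $d$ free entries. The candidate orders are $K\le\bar K$.

### 2.2 Heterogeneity Pursuit and Information Criteria

The effect of covariate $l$ in cluster $k$ is written as $\boldsymbol\delta^{[0]}_{(l)}+\boldsymbol\delta^{[k]}_{(l)}$, with $\sum_{k\ge1}\boldsymbol\delta^{[k]}_{(l)}=\mathbf 0$. The covariate is *heterogeneous* if $\boldsymbol\delta^{[k]}_{(l)}\ne\mathbf 0$ for some $k\ge1$. The degrees of freedom used by Liu et al. are

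$$
\mathrm{df}(\Theta)=2K-1+(p-1)\Big(K+\sum_{l=1}^qd_l\Big),
$$

where

$$
d_l=1\{\boldsymbol\delta^{[0]}_{(l)}\ne\mathbf 0\}+\big(\#\{k\ge1:\boldsymbol\delta^{[k]}_{(l)}\ne\mathbf 0\}-1\big)_+ .
$$

We study two selection rules.

- The *full-model rule* takes $\widehat K$ to minimize $-2\ell_K+a_n\{K(d+2)-1\}$ over $K\le\bar K$. BIC is the choice $a_n=\log n$.
- The *subset rule* takes $\widehat\Theta$ to minimize $\mathrm{BIC}(\Theta)=-2\ell(\Theta)+\mathrm{df}(\Theta)\log n$ over $\bigcup_{K\le\bar K}\Omega_K$. Its order is denoted by $\widehat K_{\rm sub}$.

The subset rule is the exact minimizer of the criterion that Liu et al. evaluate along a group lasso path.

## 3 Theoretical Results

**Assumption 1.**

1. The quantities $p\ge2$, $q\ge0$, $\bar K$ and $R$ are fixed. The pairs $(\mathbf x_i,\mathbf m_i)$ are i.i.d., and $\mathbf x_i$ has a fixed density on $[-1,1]^q$ that is bounded away from zero and infinity.
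2. The true parameter $\Theta^\star\in\Omega_{K^\star}$ is fixed, with $K^\star<\min(p,\bar K)$. Its components are distinct, and its weights and over-dispersion parameters are positive.
3. All samples have depth $M=M_n$, and $\log M/\log n\to\kappa\in(0,\infty)$.

Put $\rho=(p-1)\kappa/2$ and define

$$
G=\begin{cases}
s\rho, & \rho\le1,\\[4pt]
\displaystyle\max_{r\in\mathbb N,\ r\ge s}\ \min\Big\{r(\rho-1),\ \frac{rs}{r-s}\Big\}, & \rho>1,
\end{cases}
\tag{1}
$$

where $rs/(r-s)=\infty$ for $r=s$.

**Theorem 3.1 (Growth of the Likelihood).** *Under Assumption 1, for $K^\star\le K\le\bar K$,*

$$
\frac{\ell_K-\ell(\Theta^\star)}{\log n}\to(K-K^\star)\,G\quad\text{in probability}.
$$

*For $K=K^\star$, the difference is $O_p(\log\log n)$, and every global maximizer is consistent up to relabeling. For $K<K^\star$, there is $c>0$ such that the difference is at most $-cn$ with probability tending to one.*

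The form of (1) has a simple explanation. A cluster of weight $1/n$ that occupies a fraction $n^{-y}$ of the simplex gains $(y-1)\log n$ from each sample it covers. The depth imposes $y\le\rho$. The regression can interpolate $s$ samples, and some set of $r>s$ samples lines up by chance when $(r-s)y<r$. These two constraints give the two terms in the minimum. As $\rho$ increases beyond one, $G$ therefore alternates between linear growth and plateaus, until it eventually equals $s(\rho-1)$.

**Corollary 3.2 (Minimal Penalty and Depth Threshold).** *Suppose Assumption 1 holds, $a_n=o(n)$, and $a_n/\log n\to a\in[0,\infty]$.*

*(a) If $a>2G/(d+2)$, then $\Pr(\widehat K=K^\star)\to1$. If $a<2G/(d+2)$, then $\Pr(\widehat K=\bar K)\to1$.*

*(b) Let $p\ge7$, and put*

$$
r^\star=s+\Big\lfloor\frac{2s^2}{s(p-3)+2}\Big\rfloor,\qquad
\kappa^\star=\frac{2+(d+2)/r^\star}{p-1}.
$$

*Then $1+2/d\le\kappa^\star\le1+4/(p-1)$. For BIC, $\Pr(\widehat K=K^\star)\to1$ if $\kappa<\kappa^\star$, and $\Pr(\widehat K=\bar K)\to1$ if $\kappa>\kappa^\star$.*

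Each additional covariate lets a spurious cluster interpolate one more sample, whether or not the covariate affects the counts. This is how the failure reaches heterogeneity pursuit.

**Theorem 3.3 (False Heterogeneity).** *Under Assumption 1, each of the following holds with probability tending to one.*

*(a) If $\kappa>1+4/(p-1)$, then $\widehat K_{\rm sub}=\bar K$.*

*(b) If all true covariate effects are zero and $\kappa<1+2/d$, then $\widehat K_{\rm sub}=K^\star$ and $\widehat\Theta$ selects no covariate.*

*(c) If all true covariate effects are zero, $\kappa>1+4/(p-1)$, and $L=\bar K-K^\star\ge2$, then the number of covariates that $\widehat\Theta$ declares heterogeneous is at least*

$$
q-\frac{q}{L-1}-\frac{\kappa}{\kappa-1}.
$$

Order consistency in part (b) does not extend to arbitrary true effects. Because of the sum-to-zero constraint, adding an empty cluster can reduce the degrees of freedom.

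**Proposition 3.4 (Empty Clusters).** *Suppose Assumption 1 holds and $q_1$ covariates each have a nonzero effect in exactly one true cluster. If $q_1(K^\star-1)(p-1)>p+1$, then $\Pr(\widehat K_{\rm sub}>K^\star)\to1$ for every $\kappa>0$.*

When $K^\star\ge3$, one such covariate suffices. Selecting in two stages avoids both failures.

**Corollary 3.5 (Selection Consistency).** *Under Assumption 1, choose $\widehat K$ by the full-model rule with $a_n=\log M$, and then minimize $\mathrm{BIC}(\Theta)$ over $\Omega_{\widehat K}$. With probability tending to one, $\widehat K=K^\star$ and, after relabeling, the fitted and true groups $\boldsymbol\delta^{[k]}_{(l)}$ have the same zero pattern.*

## 4 Application to Two Study Designs

The table evaluates the formulas at the dimensions used by Liu et al. Both designs have $M=10{,}000$, and we take $\kappa=\log M/\log n$.

| Design | $n$ | $p$ | $q$ | $\kappa$ | $\kappa^\star$ | $n^{\kappa^\star}$ | $2G/(d+2)$ |
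|---|---|---|---|---|---|---|---|
| Baseline simulation | 200 | 20 | 20 | 1.74 | 1.02 | 226 | 1.70 |
| Asthma study | 214 | 24 | 18 | 1.72 | 1.04 | 267 | 1.71 |

Both designs lie above the threshold, and the minimal penalty is about $1.7$ times that of BIC. These figures are only indicative. They omit lower-order terms, and the covariates in these designs are Gaussian or partly binary, which Assumption 1 does not cover.

Liu et al. report that BIC usually finds the true order in their baseline simulation. This is compatible with our results, since they evaluate BIC at EM solutions, which need not be global maximizers.

## 5 Discussion

Under Assumption 1, the global maximizer of the DMMR likelihood is consistent at every polynomial depth when the order is known. When the order is unknown, the penalty must reflect the depth, and Theorem 3.1 gives the exact first-order requirement.

Several questions remain. We have not decided the critical case $a=2G/(d+2)$. For the subset rule with no true effects, we have located the transition only between $1+2/d$ and $1+4/(p-1)$. Our results do not describe the output of a particular EM run or group lasso path. It would also be useful to allow unequal depths and growing dimensions.

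## Supplement A: Additional Details on the Dirichlet-Multinomial Distribution

Throughout, Assumption 1 holds and $n$ is large. The positive constants $c$ and $C$ do not depend on $n$. "Whp" means with probability tending to one. A quantity is *negligible* if it is uniformly at most $\exp(-c\log^2n)$ in absolute value. The norm $\|\cdot\|$ is the maximum norm.

Write $\mathbf u=\mathbf m/M$ and $f^\star=f_{\Theta^\star}$. There is a constant $\underline\alpha>0$ such that every entry of every $\boldsymbol\alpha_W(\mathbf x)$ is at least $2\underline\alpha$. Call $\mathbf m$ *interior* if $\min_ju_j\ge\underline\alpha$. The effective depth of a component is

$$
N=N(\theta)=\frac{M(1+\theta)}{1+M\theta}.
$$

It satisfies $1\le N\le\min(M,1+1/\theta)$ and $N\asymp(\theta+1/M)^{-1}$.

### A.1 Bounds on a Component

**Lemma A.1.** *Write $g=g_{W,\theta}(\mathbf m\mid\mathbf x)$. The following hold uniformly in $W$, $\theta$, $\mathbf x$ and $\mathbf m$.*

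*(a) $g\le4\exp(-N\|\mathbf u-\boldsymbol\alpha\|^2/2)$.*

*(b) $f^\star\ge M^{-C}$. For interior $\mathbf m$, $f^\star\asymp M^{1-p}$ and $g\le CN^{(p-1)/2}f^\star$.*

*(c) If $\theta\to0$, $M\theta\to\infty$ and $\|\mathbf u-\boldsymbol\alpha\|=O(\theta^{1/2})$, then $g\ge c\,\theta^{-(p-1)/2}f^\star$. If $\theta=0$ and $\mathbf u=\boldsymbol\alpha$, then $g\ge cM^{(p-1)/2}f^\star$.*

*Proof.* A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/\{4(a+b+1)\}$ (Marchal and Arbel, 2017). Take a coordinate attaining $\|\mathbf u-\boldsymbol\alpha\|$. Apply this bound to its latent proportion and Hoeffding's inequality to the multinomial step, each with half the deviation. This proves (a).

For $\theta$ bounded away from zero, the relation $\Gamma(m+a)/\Gamma(m+1)\asymp(m+1)^{a-1}$ gives

$$
g\asymp M^{1-1/\theta}\prod_j(m_j+1)^{\alpha_j/\theta-1}.
$$

This proves the claims about $f^\star$, and the bound on $g$ for $\theta\ge\underline\alpha$.

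For $\theta>0$, let $\varphi$ be the latent Dirichlet density. Direct integration and Stirling's formula give

$$
g=\frac{M!}{(M+p-1)!}\,\mathbb E\varphi(\mathbf P),\qquad
\varphi(\mathbf v)\asymp\theta^{-(p-1)/2}\,\frac{e^{-\mathrm{KL}(\boldsymbol\alpha\|\mathbf v)/\theta}}{\prod_jv_j},
\tag{S1}
$$

where $\mathbf P\sim\mathrm{Dir}(\mathbf m+\mathbf 1)$. We have $-\sum_j\log v_j\le\{\mathrm{KL}(\boldsymbol\alpha\|\mathbf v)+\log p\}/(2\underline\alpha)$, so the last fraction is bounded for $\theta\le\underline\alpha$. This proves (b) for $1/M\le\theta\le\underline\alpha$.

For interior $\mathbf m$, the largest multinomial probability of $\mathbf m$ is attained at $\mathbf u$ and has order $M^{-(p-1)/2}$. This proves (b) for $\theta<1/M$, and the second part of (c). The first part of (c) follows from (S1), because $\mathbb E\|\mathbf P-\mathbf u\|^2\le C/M=o(\theta)$. ∎

### A.2 Cells and Polynomial Approximation

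Fix a small constant $c_0$. Divide $[0,R]$ into $O(\log n)$ intervals of the form $[\theta_0,\theta_0+c_0(\theta_0+1/M)]$, truncating the last one. For each interval, put $N_0=N(\theta_0)$ and divide the $d$-dimensional range of $W$ into cubes of side $c_0N_0^{-1/2}$.

A *cell* is the set of admissible $(W,\theta)$ in one cube and its interval. Each interval has at most $CN_0^{d/2}$ cells, and $N\asymp N_0$ on them. Fix a base point $(W_0,\theta_0)$ in each cell.

The *tube* of a component is the set

$$
\{(\mathbf x,\mathbf m):\|\mathbf u-\boldsymbol\alpha_W(\mathbf x)\|\le N^{-1/2}\log n\}.
$$

By Lemma A.1, $g/f^\star$ is negligible outside the tube. All tubes from one cell lie in the *enlarged tube* $\{\|\mathbf u-\boldsymbol\alpha_{W_0}(\mathbf x)\|\le CN_0^{-1/2}\log n\}$. If $N_0\ge\log^3n$, this set contains only interior counts. Counting lattice points then gives

$$
\Pr(\text{enlarged tube})\le C(N_0^{-1/2}\log n)^{p-1}.\tag{S2}
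$$

**Lemma A.2.** *On each cell, $g_{W,\theta}/f^\star$ differs negligibly from a polynomial in $(W,\theta)$ of degree at most $\log^5n$. Its coefficients are bounded measurable functions of $(\mathbf x,\mathbf m)$.*

*Proof.* Outside the enlarged tube, take the zero polynomial. Inside it, take the Taylor polynomial at the base point.

Let $\mathcal D$ be the complex polydisc about the base point whose radii are twice the side lengths of the cell. By Cauchy's estimate, the homogeneous Taylor term of $g$ of degree $k$ is at most $2^{-k}\sup_{\mathcal D}|g|$ on the cell. Since $f^\star\ge M^{-C}$, it suffices to prove that $\log|g|\le C\log^4n$ on $\mathcal D$.

For small $c_0$, the vector $\boldsymbol\alpha$ is holomorphic on $\mathcal D$, sums to one, and lies within $Cc_0N_0^{-1/2}$ of $\boldsymbol\alpha_{W_0}$. For $0\le t\le M$, the real parts of $\alpha_j+t\theta$ and $1+t\theta$ are therefore at least $c(1+t\theta_0)$. Their logarithms have total variation $O(\log n)$ on $[0,M]$, so sums over $t$ can be replaced by integrals with error $O(\log n)$.

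The logarithm of the multinomial coefficient is $-\sum_jm_j\log u_j+O(\log n)$. Rescaling the $j$th integral from $[0,m_j]$ to $[0,M]$ gives

$$
\log|g|=\int_0^M\sum_{j:u_j>0}u_j\log|1+z_j(t)|\,dt+O(\log n),\qquad
z_j(t)=\frac{\alpha_j-u_j}{u_j(1+t\theta)}.
$$

If $N_0<\log^3n$, the inequality $\log|1+z|\le|z|$ bounds the integral by $CN_0\log n\le C\log^4n$.

Otherwise $\mathbf m$ is interior, and $\sum_ju_jz_j(t)=0$. The inequality $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ then bounds the integral by

$$
C\|\boldsymbol\alpha-\mathbf u\|^2\int_0^M\frac{dt}{(1+t\theta_0)^2}\le CN_0\|\boldsymbol\alpha-\mathbf u\|^2\le C\log^2n.\qquad∎
$$

## Supplement B: Proof

Let $Z_i=(\mathbf x_i,\mathbf m_i)$, and let $\mathbb E$ denote expectation under the true law. Let $\mathcal F$ be the class of mixtures of $f^\star$ and at most $\bar K$ components, with any weights. For $f\in\mathcal F$, put

$$
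\Lambda(f)=\sum_i\log\frac{f}{f^\star}(Z_i),\qquad h^2(f)=\mathbb E\big(\sqrt{f/f^\star}-1\big)^2.
$$

Set $\eta=1/\log n$ and $\tilde f=(1-\eta)f+\eta f^\star$. Concavity of the logarithm and convexity of $h^2$ give

$$
\Lambda(\tilde f)\ge(1-\eta)\Lambda(f),\qquad h^2(\tilde f)\le h^2(f).\tag{S3}
$$

We will use the bounds

$$
\max\{s,\ s\rho-(\rho-1)\}<G\le s\rho\qquad(\rho>1).\tag{S4}
$$

The two lower bounds follow by taking $r$ large and $r=\lfloor s\rho/(\rho-1)\rfloor$ in (1). The upper bound is immediate for $r=s$. For $r>s$, average the two terms in (1) with weights $s/r$ and $1-s/r$.

### B.1 Localization

The first lemma is a standard bracketing argument in the manner of Wong and Shen (1995).

**Lemma B.1.** *Whp, $\Lambda(f)\le C\log n-nh^2(f)$ for all $f\in\mathcal F$.*

*Proof.* The first derivatives of $\log g_{W,\theta}$ are $O(M^2)$, while $g\le1$ and $f^\star\ge M^{-C}$. Hence $f/f^\star$ is $n^C$-Lipschitz in its parameters. There is therefore a set of at most $n^{C_1}$ functions $U$ such that every $f$ satisfies $f/f^\star\le U\le f/f^\star+n^{-2}$ for one of them.

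By Markov's inequality, whp every $U$ satisfies

$$
\prod_i\sqrt{U(Z_i)}\le n^{C_1+1}(\mathbb E\sqrt U)^n.
$$

Since $\mathbb E\sqrt U\le1-h^2(f)/2+1/n$, the claim follows. ∎

**Lemma B.2.** *There is $c_1>0$ such that, for large $n$ and $K\le\bar K$, every $\Theta\in\Omega_K$ with $h^2(f_\Theta)\le c_1$ has at least $K^\star$ components with $\theta_k\ge c_1$. If $\Theta_n\in\Omega_{K^\star}$ and $h(f_{\Theta_n})\to0$, then $\Theta_n\to\Theta^\star$ up to relabeling.*

*Proof.* Take a subsequence along which $h(f_{\Theta_n})\to0$ and $\Theta_n\to\Theta$. The conditional moments of $\mathbf u$ differ from those of the latent composition by $O(1/M)$. The latent moments are continuous in $(W,\theta)$, with $\theta=0$ corresponding to a point mass. Testing against bounded functions of $\mathbf x$ shows that the latent mixtures of $\Theta$ and $\Theta^\star$ agree for almost every $\mathbf x$. The true latent law has no atoms, so components of $\Theta$ with $\theta=0$ have weight zero.

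Nguyen and Gupta (2026) proved that two equal Dirichlet mixtures on $p$ categories, each with at most $p-1$ components, have the same mixing measure. The true mixing measure has $K^\star<p$ distinct atoms for almost every $\mathbf x$. Hence $\Theta$ has at least $K^\star$ components with $\theta>0$.

If $K=K^\star$, a single permutation matches the components of $\Theta$ and $\Theta^\star$ on a set of $\mathbf x$ of positive measure. It therefore matches their parameters. Both claims now follow from compactness, by contradiction. ∎

When $h^2(f_\Theta)\le c_1$, we choose $K^\star$ components with $\theta_k\ge c_1$ and call them *anchors*. Anchors have $N\le C$.

### B.2 A Likelihood Inequality for Polynomial Families

To obtain the exact constant, we need a tail bound with exponent exactly $t$. We use the following form of Warren's theorem (Warren, 1968; Pollack and Roy, 1993): $Q$ real polynomials of degree at most $T$ in $D$ variables realize at most $(C_DQT)^D$ sign patterns in $\{-,0,+\}^Q$.

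**Lemma B.3.** *Let $T\ge2$. Let $F_w(z)$ be a polynomial of degree at most $T$ in $w\in\mathbb R^D$, with bounded measurable coefficients and $\mathbb EF_w=1$ for all $w$. Suppose that $F_w\ge1/T$ and $n\mathbb E(\sqrt{F_w}-1)^2\le T$ for all $w$ in a set $\mathcal W$. Then, with $C$ depending only on $D$,*

$$
\Pr\Big\{\sup_{w\in\mathcal W}\sum_i\log F_w(Z_i)>t\Big\}\le T^Ce^{-t}.
$$

*Proof.* Let $V$ be the span of the functions $F_w-1$, modulo null functions. Its elements have mean zero, and its dimension $J$ is at most $(T+1)^D$. We may assume $J\ge1$. Since the span is finite-dimensional, all linear identities in $V$ hold outside a single null set.

Define the convex function $\phi$ by $\phi(v)=v^2$ for $|v|\le1$ and $\phi(v)=2|v|-1$ otherwise. Give $V$ the norm whose unit ball is $\{v:n\mathbb E\phi(v)\le1\}$. By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_J$ of unit vectors whose coordinate functionals have norm one.

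Write $F_w-1=\sum_jb_j(w)e_j$. Each $b_j$ is a polynomial of degree at most $T$. The inequality $\phi(F-1)\le12(\sqrt F-1)^2$ holds for $F\ge0$. Together with convexity, it gives $|b_j(w)|\le12T$ on $\mathcal W$.

Put $\varepsilon=1/(TJ^2)$. Apply Warren's theorem to the polynomials $b_j-k\varepsilon$, for integers $|k|\le12T/\varepsilon+1$. This partitions $\mathcal W$ into at most $T^C$ classes, on each of which every $b_j$ varies by at most $\varepsilon$.

Fix a class and a member $F$ of it. Let $\bar e=\max_j|e_j|$ and $A=\{\bar e>1\}$. Every member of the class has the form $F+\sum_j\gamma_je_j$ with $|\gamma_j|\le\varepsilon$. It is therefore bounded above by

$$
U_\gamma=(F+\varepsilon J\bar e)\,1_A+F\exp\Big(\sum_j\gamma_je_j/F\Big)1_{A^c}.
$$

The sum $\sum_i\log U_\gamma(Z_i)$ is affine in $\gamma$. Its maximum over $\|\gamma\|_1\le J\varepsilon$ is thus attained at one of the $2J$ vertices of that ball.

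The choice of norm and the identity $\mathbb Ee_j=0$ give

$$
\mathbb E(\bar e1_A)\le J/n,\qquad
|\mathbb E(e_j1_{A^c})|=|\mathbb E(e_j1_A)|\le J/n,\qquad
\mathbb E(e_j^21_{A^c})\le1/n.
$$

At a vertex, the exponent in $U_\gamma$ has absolute value at most $J\varepsilon T\le1$ on $A^c$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$
\mathbb EU_\gamma\le1+\frac{2\varepsilon J^2+\varepsilon^2J^2T}{n}\le1+\frac3n.
$$

Hence $\mathbb E\prod_iU_\gamma(Z_i)\le e^3$. Markov's inequality and a union bound over classes and vertices finish the proof. ∎

Call a tuple of at most $\bar K$ cells a *block*. We say that $f\in\mathcal F$ belongs to a block if its components lie in the corresponding cells. Its weights are unrestricted.

**Lemma B.4.** *(a) For any deterministic collection of $Q$ blocks, whp every $f$ belonging to one of them satisfies $\Lambda(f)\le\log Q+C\log\log n$.*

*(b) Whp, every $f\in\mathcal F$ with components $(W_k,\theta_k)$ satisfies*

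$$
\Lambda(f)\le\frac d2\sum_k\log N(\theta_k)+C\log\log n.
$$

*Proof.* By Lemma B.1, we need only consider $f$ with $nh^2(f)\le\log^2n$.

Fix a block. In $\tilde f/f^\star$, replace each component by its polynomial from Lemma A.2, then subtract the expectation and add one. The result is a polynomial $F_w$ in the weights and component parameters. It has mean one and differs negligibly from $\tilde f/f^\star$, which is at least $\eta$.

Lemma B.3 applies with $T=\log^6n$. By (S3), the probability that some such $f$ in the block has $\Lambda(f)>t$ is at most $(\log n)^Ce^{-(1-\eta)t}$. For $t=O(\log n)$, the factor $e^{\eta t}$ is bounded.

There are at most $n^C$ blocks in total, so a union bound gives (a). Part (b) follows in the same way, because $\sum_{\text{blocks}}\prod_kN_{0,k}^{-d/2}\le(C\log n)^{\bar K}$. ∎

### B.3 Proof of Theorem 3.1: Upper Bound

For $K<K^\star$, Lemmas B.1 and B.2 give the claim. For $K\ge K^\star$, a maximizer $f$ has $\Lambda(f)\ge0$. Whp it therefore satisfies $h^2(f)\le C\log n/n$ and has anchors. When $K=K^\star$, Lemma B.2 gives consistency and Lemma B.4(b) gives the $O_p(\log\log n)$ bound.

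Define the exponent $y$ of a component by $N^{(p-1)/2}=n^y$. Then $y\le\rho+o(1)$ and $(d/2)\log N=sy\log n$. If $\rho\le1$, Lemma B.4(b) already gives the upper bound.

Suppose now that $\rho>1$. Fix $\varepsilon\in(0,1)$, and call a component *narrow* if $y>1+\varepsilon$.

*Step 1: a narrow tube contains few samples.* Consider a $\theta$-interval whose left endpoint has exponent $y_0\ge1+\varepsilon/2$. Let $r_0$ be the least integer with $r_0(y_0-1)>sy_0+\varepsilon/2$. It is bounded in terms of $\varepsilon$. By (S2), the probability that some enlarged tube of this interval contains $r_0$ or more samples is at most

$$
Cn^{sy_0}\big(Cn^{1-y_0}\log^{p-1}n\big)^{r_0}\le n^{-\varepsilon/2+o(1)}.
$$

There are $O(\log n)$ intervals, and $y-y_0=O(1/\log n)$ within each. So whp the number $r$ of samples in the tube of any narrow component is bounded and satisfies $r(y-1)\le sy+\varepsilon$.

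For $r>s$, this inequality reads $(r-s)(y-1)\le s+\varepsilon$, which implies $r(y-1)\le(1+\varepsilon)rs/(r-s)$. For every $r$ we also have $r(y-1)\le r(\rho-1)+o(1)$. Hence

$$
r(y-1)\le(1+\varepsilon)G+o(1).\tag{S5}
$$

*Step 2: separate the narrow components.* Let $S$ index the narrow components. Write

$$
\tilde f=(1-\pi_S)f^\circ+\sum_{k\in S}\pi_kg_k,\qquad \pi_S=\sum_{k\in S}\pi_k,
$$

where $f^\circ\in\mathcal F$ is a mixture of $f^\star$ and the other components. Since $(1-\pi_S)f^\circ\ge\eta f^\star$,

$$
\Lambda(\tilde f)\le\Lambda(f^\circ)+\sum_{k\in S}\Big[-n\pi_k+\sum_i\log\Big\{1+\frac{\pi_kg_k}{\eta f^\star}(Z_i)\Big\}\Big].
$$

In the $k$th bracket, samples outside the tube contribute negligibly. Inside the tube, $g_k/f^\star\le Cn^y$. With $z=n\pi_k$, the bracket is at most

$$
-z+r\log(1+z)+r\log(Cn^{y-1}\log n)+o(1)\le r(y-1)\log n+O(\log\log n).
$$

By (S5), this is at most $\{(1+\varepsilon)G+o(1)\}\log n$.

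Finally, apply Lemma B.4(b) to $f^\circ$. Each anchor contributes $O(1)$. Each other component contributes at most $s(1+\varepsilon)\log n$, and $s<G$ by (S4). Summing and using (S3) gives

$$
\Lambda(f)\le\{(K-K^\star)(1+\varepsilon)G+o(1)\}\log n.
$$

Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

### B.4 Proof of Theorem 3.1: Lower Bound

Let $L=K-K^\star\ge1$. For a fixed $y\in(0,\rho)$, put $\sigma=n^{-y/(p-1)}$ and $\theta=\sigma^2$. Then $M^{-1/2}\log n=o(\sigma)$.

**The case $\rho>1$.** We count chance alignments, as Kendall and Kendall (1980) did for planar points. Fix an integer $r\ge s$ and $y\in(1,\rho)$ with $(r-s)y<r$.

Let $\mathbf v_i$ be the clr transform of the latent composition of sample $i$. The density of $(\mathbf x_i,\mathbf v_i)$ does not depend on $n$. It is bounded away from zero and infinity where $\|\mathbf v\|\le1$.

Choose small balls $X_1,\dots,X_r\subset[-1,1]^q$ about points in general position. We require that any $s$ vectors $\tilde{\mathbf x}$ from distinct balls form a matrix with uniformly bounded inverse. For $q=0$ this requirement is empty.

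Fix a small $\tau>0$. Call a tuple $(\mathbf x_j,\mathbf v_j)_{j\le r}$ *aligned* if $\mathbf x_j\in X_j$ for all $j$, and some admissible $W$ with $\|W\|\le\tau$ satisfies $\|\mathbf v_j-W\tilde{\mathbf x}_j\|\le\sigma$ for all $j$. Two estimates hold.

- A tuple is aligned with probability at least $cn^{-(r-s)y}$. Indeed, with probability bounded below, the first $s$ entries lie in their balls and are interpolated by some $W$ with $\|W\|\le\tau$. Each remaining entry then fits with probability at least $c\sigma^{p-1}=cn^{-y}$.
- Given any $j$ entries, the probability of alignment is at most $Cn^{-\{r-\max(j,s)\}y}$. This is because any $s$ entries determine $W$ to within $C\sigma$.

Take $r$ disjoint groups of $\lfloor n/(Lr)\rfloor$ samples. Let $Y$ count the aligned tuples whose $j$th entry comes from group $j$. Then $\mathbb EY\ge cn^{r-(r-s)y}$. Classifying pairs of tuples by their number $j$ of shared entries gives

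$$
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le C\sum_{j=1}^rn^{-j+(j-s)_+y}.
$$

The exponent is convex in $j$ and negative at $j=1$ and $j=r$, so the sum tends to zero. Hence $Y>0$ whp. Repeating the argument on disjoint groups gives $L$ disjoint aligned tuples, with matrices $W_1,\dots,W_L$.

By Hoeffding's inequality, whp every $\mathbf u_i$ is within $o(\sigma)$ of its latent composition. Lemma A.1(c) then gives $g_{W_k,\theta}/f^\star\ge cn^y$ on the $k$th tuple. The mixture

$$
f=(1-L/n)f^\star+n^{-1}\sum_{k=1}^Lg_{W_k,\theta}\tag{S6}
$$

therefore has $\Lambda(f)\ge Lr(y-1)\log n-C$. Let $y$ increase to $\min\{\rho,r/(r-s)\}$ and maximize over $r$. This gives the constant $LG$.

**The case $\rho\le1$.** Here we use many nearly uncorrelated score directions, an idea of Hartigan (1985) and Fukumizu (2003). Note that $y<1$.

Choose $L$ disjoint sets of $Q=n^{sy-o(1)}$ admissible matrices each, with all mutual distances at least $\sigma\log^2n$. By Lemma A.1, $g_{W,\theta}/f^\star$ has mean one and is at most $Cn^y$. It is at least $cn^y$ on a set of probability at least $cn^{-y}$. Its variance $\nu_W^2$ therefore has order $n^y$. Put

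$$
\psi_W=(g_{W,\theta}/f^\star-1)/\nu_W,\qquad\text{so that}\quad|\psi_W|\le Cn^{y/2}.
$$

The tubes of two chosen matrices $W\ne W'$ can meet only at values of $\mathbf x$ with $\|(W-W')\tilde{\mathbf x}\|\le C\sigma\log n$. Since $\mathbf x$ has a bounded density, these values have probability at most $C\sigma\log n/\|W-W'\|\le C/\log n$. It follows that $\mathbb E\{g_{W,\theta}\,g_{W',\theta}/(f^\star)^2\}\le Cn^y/\log n$, and hence $|\mathbb E\psi_W\psi_{W'}|\le C/\log n$.

We now use Proposition 2.1 of Chernozhukov et al. (2017). Consider i.i.d. centered vectors in $\mathbb R^Q$ whose coordinates have unit variance and are bounded by $B$. The probabilities of any rectangle under their normalized sum and under the Gaussian vector with the same covariance differ by at most $C\{B^2\log^7(Qn)/n\}^{1/6}$. Here $B^2=Cn^y$, so the error tends to zero.

By Slepian's inequality, comparison with an equicorrelated vector shows that the Gaussian maximum is at least $\{1-o_p(1)\}\sqrt{2\log Q}$. Fix $y'\in(0,y)$ and put $t=\sqrt{2sy'\log n}$. Then whp each of the $L$ sets contains a matrix $W_k$ with $n^{-1/2}\sum_i\psi_{W_k}(Z_i)\ge t$.

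Bernstein's inequality and a union bound show that all empirical moments $n^{-1}\sum_i(\psi_W\psi_{W'})(Z_i)$ are uniformly within $o_p(1)$ of their expectations.

Give $g_{W_k,\theta}$ the weight $t/(\nu_{W_k}\sqrt n)$, and give $f^\star$ the remaining weight. Then $f/f^\star=1+\zeta$, where $\zeta=tn^{-1/2}\sum_k\psi_{W_k}$ tends to zero uniformly. Hence

$$
\Lambda(f)\ge\sum_i\zeta(Z_i)-\{\tfrac12+o(1)\}\sum_i\zeta(Z_i)^2\ge\{\tfrac12-o_p(1)\}Lt^2.
$$

Letting $y'$ and $y$ increase to $\rho$ gives the constant $Ls\rho$. ∎

### B.5 Proof of Corollary 3.2

By Theorem 3.1, orders below $K^\star$ are rejected whp. For $K>K^\star$, the criterion at $K$ minus the criterion at $K^\star$, divided by $\log n$, converges to $(K-K^\star)\{a(d+2)-2G\}$. This proves (a).

For (b), we compare $G$ with $H=(d+2)/2$. Since $H-s=\{s(p-3)+2\}/2>0$, we have $G<H$ whenever $\rho\le1$.

The number $s^2/(H-s)=2s^2/\{s(p-3)+2\}$ is not an integer. Otherwise $s(p-3)+2$ would divide $2s^2(p-3)^2$, and hence would divide $8$. For $p\ge7$ this forces $(s,p)=(1,9)$, where the number equals $1/4$.

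It follows that $rs/(r-s)=s+s^2/(r-s)$ is above $H$ for $r\le r^\star$ and below $H$ for $r>r^\star$. Thus $G-H$ has the sign of $r^\star(\rho-1)-H$, which is the sign of $\kappa-\kappa^\star$. The lower bound on $\kappa^\star$ follows from $G\le s\rho$, and the upper bound from $r^\star\ge s$. ∎

### B.6 Proof of Theorem 3.3

Write $\hat f=f_{\widehat\Theta}$. Comparison with $\Theta^\star$ gives $\Lambda(\hat f)\ge-C\log n$. By Lemmas B.1 and B.2, whp $\widehat K_{\rm sub}\ge K^\star$ and $\widehat\Theta$ has anchors.

*Part (a).* Fix a small $\tau>0$. Whp at least $cn$ samples satisfy $\|\mathbf x_i\|\le\tau$ and $\|\mathrm{clr}(\mathbf u_i)\|\le\tau$. One of them has $\hat f/f^\star\le C_2$, for a large constant $C_2$. Otherwise

$$
\Lambda\{(\hat f+f^\star)/2\}\ge cn\log(C_2/2)-n\log2\ge n,
$$

contrary to Lemma B.1. Fix such a sample $i$.

Suppose $\widehat K_{\rm sub}<\bar K$. Scale the weights by $1-1/n$, and add a component with weight $1/n$, with $\theta=0$, and with slopes equal to the fitted common effects. Choose its intercept so that $\boldsymbol\alpha(\mathbf x_i)=\mathbf u_i$. This is admissible for small $\tau$.

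The common effects and the existing cluster-specific effects are unchanged, and the new cluster-specific effects are zero. So df increases by $p+1$. By Lemma A.1(c), the log-likelihood increases by at least $\{\rho-1-o(1)\}\log n$. The assumption on $\kappa$ is equivalent to $2(\rho-1)>p+1$. Hence BIC decreases, which is a contradiction.

*An upper bound for parts (b) and (c).* Assume that all true effects are zero. Fix an order $K=K^\star+L$, a zero pattern of the groups, and the labels of the anchors. There are finitely many such choices.

The anchors occupy $O(1)$ cells. The matrices of the other $L$ components lie in a linear space of dimension at most $(p-1)D$, where

$$
D=L+\sum_l\min(d_l,L).
$$

Its admissible part is covered by $CM^{(p-1)D/2}$ balls of radius $M^{-1/2}$. All cubes have side at least $c_0M^{-1/2}$. So, once the $\theta$-intervals are fixed, each ball meets $O(1)$ tuples of cubes. At most $n^{\rho D+o(1)}$ blocks are therefore involved.

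Define the score $\mathcal S(\Theta)=\{\mathrm{BIC}(\Theta^\star)-\mathrm{BIC}(\Theta)\}/(2\log n)$, which $\widehat\Theta$ maximizes. By Lemma B.4(a), whp every $\Theta$ with anchors satisfies

$$
\mathcal S(\Theta)\le\rho D-\frac{p-1}2\Big(L+\sum_ld_l\Big)-L+o(1).\tag{S7}
$$

Put $\omega=\rho-(p-1)/2=(p-1)(\kappa-1)/2$. The right side of (S7) is at most $\omega D-L+o(1)$.

*Part (b).* Here $s\omega<1$. If $L\ge1$, then $D\le Ls$ shows that the bound is negative. If $L=0$, the bound (S7) is negative unless every $d_l$ is zero, which means that all effects vanish. Since $\mathcal S(\widehat\Theta)\ge0$, the claim follows.

*Part (c).* By (a), $\widehat\Theta$ has $L=\bar K-K^\star$ surplus components. Suppose that $q_u$ covariates are not declared heterogeneous. Each has $d_l\le1$, so $D\le Ls-q_u(L-1)$. Since $\omega>0$,

$$
\mathcal S(\widehat\Theta)\le\omega\{Ls-q_u(L-1)\}-L+o(1).\tag{S8}
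$$

We construct a competitor. Add $L-1$ components to $f^\star$ as in (S6). Add a last component, with weight $1/n$ and $\theta=0$, whose slopes are minus the sum of theirs. Choose its intercept to fit exactly one further sample with $\|\mathrm{clr}(\mathbf u_i)\|\le\tau$. This is admissible for small $\tau$.

The common effects of the competitor vanish, as do the cluster-specific effects of its true clusters. Hence $d_l\le L-1$ for every $l$. For any $\varepsilon>0$, we can choose $r$ and $y$ in (S6) so that whp its score is at least

$$
(L-1)G+(\rho-1)-\frac{p-1}2\{(L-1)s+1\}-L-\varepsilon.
$$

For small $\varepsilon$, the strict inequality in (S4) shows that this exceeds

$$
\omega\{(L-1)s+1\}-(L-1)(\rho-1)-1-L
$$

by a positive constant. Comparison with (S8) gives

$$
q_u(L-1)\omega\le q\omega+(L-1)(\rho-1)+1\le q\omega+(L-1)\rho.
$$

Since $\rho/\omega=\kappa/(\kappa-1)$, the claim follows. ∎

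### B.7 Proofs of Proposition 3.4 and Corollary 3.5

Let $\widetilde\Theta$ minimize BIC over $\Omega_{K^\star}$. Then $\Lambda(f_{\widetilde\Theta})\ge-C\log n$, so $\widetilde\Theta$ is consistent by Lemmas B.1 and B.2. After relabeling, whp every nonzero group of $\Theta^\star$ is nonzero in $\widetilde\Theta$.

Any additional nonzero group would raise df by at least $p-1$. But Lemma B.4(b) gives $\Lambda(f_{\widetilde\Theta})\le C\log\log n$ whp, which cannot pay for this increase. Hence whp $\widetilde\Theta$ has the true zero pattern, and

$$
\mathrm{BIC}(\widetilde\Theta)\ge\mathrm{BIC}(\Theta^\star)-C\log\log n.\tag{S9}
$$

For Corollary 3.5, the penalty $a_n=\log M$ has $a=\kappa$. Since $2G\le2s\rho=d\kappa<(d+2)\kappa$, Corollary 3.2(a) gives $\widehat K=K^\star$ whp. The second stage then returns $\widetilde\Theta$.

For Proposition 3.4, append a component of weight zero to $\Theta^\star$. For each of the $q_1$ covariates, give it the negative of that covariate's single nonzero effect. The common effect becomes zero and exactly two cluster-specific effects are nonzero, so $d_l$ falls from $K^\star$ to $1$. For every other covariate, give the new component the common effect, which leaves $d_l$ unchanged.

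The likelihood is unchanged, and df changes by

$$
p+1-q_1(K^\star-1)(p-1)\le-1.
$$

This parameter has BIC at most $\mathrm{BIC}(\Theta^\star)-\log n$. By (S9) and Theorem 3.1, whp it beats every parameter of order at most $K^\star$. The same holds if the new weight is $n^{-2}$ instead of zero, since the log-likelihood then falls by at most $O(1/n)$. ∎
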